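# Two estimates in greedy approximation with regard to Riesz bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst exponent in the rate of convergence of the Pure Greedy Algorithm on the class $\mathcal A_1(\mathcal D)$ is known to be $\alpha_*=0.182\ldots$. We show that it can be approached without any redundancy in the dictionary. For every $\alpha>\alpha_*$ there are a Riesz basis and a combination of two of its elements for which the error, with ties resolved by the smallest index, is at least of order $m^{-\alpha}$. No Riesz basis attains $\alpha_*$ itself. For large $\kappa$, the worst exponent over Riesz bases with condition number at most $\kappa$ exceeds $\alpha_*$ by an amount between $c\kappa^{-0.87}$ and $C\kappa^{-0.01}$.

## 1. Introduction

Our starting point is the example of slow greedy approximation given by V.N. Temlyakov in [T1]. In Section 2 we derive an inequality valid for every dictionary, in Section 3 we construct our examples, and in Section 4 we prove an upper estimate.

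Let $H$ be a real Hilbert space and let $\mathcal D$ be a dictionary, that is, a set of unit vectors with dense span. Write
$$\rho_{\mathcal D}(f):=\sup_{g\in\mathcal D}|\langle f,g\rangle|.$$

**Pure Greedy Algorithm (PGA).** Put $f_0:=f$. Given the residual $f_m$, choose $g\in\mathcal D$ with $|\langle f_m,g\rangle|=\rho_{\mathcal D}(f_m)$ and put $f_{m+1}:=f_m-\langle f_m,g\rangle g$.

A sequence of such choices is called a realization. Let $|f|_{\mathcal D}$ be the least $M$ such that $f$ lies in $M$ times the closed convex hull of $\pm\mathcal D$. The class $\mathcal A_1(\mathcal D)$ consists of all $f$ with $|f|_{\mathcal D}<\infty$. Note that $|\langle f,x\rangle|\le|f|_{\mathcal D}\,\rho_{\mathcal D}(x)$.

The estimate
$$\|f_m\|\le C|f|_{\mathcal D}\,m^{-\alpha}\tag{1.1}$$
was obtained for all dictionaries in [DT] with $\alpha=1/6$ and in [KT] with $\alpha=11/62$. A.V. Sil'nichenko [S] raised the exponent to
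$$\alpha_*:=\frac{\gamma}{2(2+\gamma)}=0.182\ldots$$
(see [KS] for this formulation), where $\gamma=1.15\ldots$ solves
$$(1+\gamma)^{1/(2+\gamma)}\Big(1+\frac1{1+\gamma}\Big)=1+\frac1\gamma.\tag{1.2}$$
In the other direction, [T1], which builds on work of E.D. Livshitz, gives an example with error of order $m^{-1/3}$. The exponent was lowered to $0.27$ in [LT] and to $0.1898$ in [L1]. J.M. Klusowski and J.W. Siegel [KS] reached every $\alpha>\alpha_*$.

The examples of [T1] and [KS] rely on redundancy. There $f$ is a combination of two dictionary elements, while the PGA expands it in the other elements, using each only once. Thus $f$ has two different expansions with square summable coefficients. We ask whether slow convergence survives when this is excluded.

A dictionary $\mathcal D=\{g_i\}_{i\ge1}$ is a Riesz basis if
$$B_1\sum c_i^2\le\Big\|\sum c_ig_i\Big\|^2\le B_2\sum c_i^2$$
for some $0<B_1\le B_2<\infty$. Its condition number $\kappa(\mathcal D)$ is the least possible $B_2/B_1$. For a Riesz basis the greedy choice always exists, and $|f|_{\mathcal D}$ is the $\ell_1$ norm of the coefficients of $f$. The PGA is then greedy coordinate descent for a strongly convex quadratic function on $\ell_2$.

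Positive results are known under related assumptions. It was proved in [T2] that for quasiorthogonal dictionaries the PGA realizes small enough orders of best $m$-term approximation. Livshitz [L2] proved (1.1) with $\alpha=1/2$ when the cumulative coherence is below $1/3$, and showed that finite cumulative coherence does not suffice for this.

We prove that the Riesz property alone does not improve the exponent $\alpha_*$. In Theorems 1.1 and 1.2 the PGA chooses the maximizer with the smallest index.

**Theorem 1.1.** *For every $\alpha>\alpha_*$ there are a Riesz basis $\mathcal D$ and a nonzero $f\in\operatorname{span}(g_1,g_2)$ such that*
$$\|f_m\|\ge c(\alpha)|f|_{\mathcal D}\,m^{-\alpha},\qquad m\ge1,$$
*with $c(\alpha)>0$.*

If $f$ may have more terms, a condition number polynomial in $1/(\alpha-\alpha_*)$ suffices.

**Theorem 1.2.** *There are absolute constants $\kappa_0$ and $C$ with the following property. For every $\kappa\ge\kappa_0$ there are a Riesz basis with $\kappa(\mathcal D)\le\kappa$ and a nonzero finite combination $f$ of its elements such that*
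$$\|f_m\|\ge c(\kappa)|f|_{\mathcal D}\,m^{-\alpha_*-C\kappa^{-1/100}},\qquad m\ge1,$$
*with $c(\kappa)>0$.*

Polynomial growth of the condition number is also necessary. In particular, Theorem 1.1 fails for $\alpha=\alpha_*$.

**Theorem 1.3.** *There are absolute constants $c,C>0$ such that for every Riesz basis with $\kappa(\mathcal D)\le\kappa$, every $f\in\mathcal A_1(\mathcal D)$ and every realization of the PGA,*
$$\|f_m\|\le C|f|_{\mathcal D}\,m^{-\alpha_*-c\kappa^{-1/\gamma}},\qquad m\ge1.$$

The idea of estimating the inner product of two residuals from both sides comes from [KT] and [S]. As in [T1] and [KS], we prescribe a slowly decreasing sequence of vectors together with the dictionary. We obtain this sequence from its Gram matrix, so the proofs do not use the results of those papers.

The new step is to destroy the linear relations in the dictionary by small orthogonal displacements. This adds to the residual a second component, whose evolution we do not prescribe. An upper estimate for the PGA shows that it cannot interfere with the first component for a long time. Before it can, we restart the construction from the whole residual.

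Below, $c$ and $C$ denote positive absolute constants which may change from line to line.

## 2. General formulas

Put $r:=(1+\gamma)^{1/(2+\gamma)}$. This is the minimum point of $u+u^{-1-\gamma}$ on $(0,\infty)$, and (1.2) says that
$$u-1+u^{-1-\gamma}\ge1/\gamma,\quad\text{with equality only at }u=r.\tag{2.1}$$
We will use the numerical bounds $1.1<\gamma<1.2<r<e^{1/4}$.

Consider any realization of the PGA with regard to any dictionary. By Jones' theorem [J], $f_m\to0$. Fix $u_0\ge\|f\|>0$ and set
$$y_m:=\rho_{\mathcal D}(f_m),\qquad u_{m+1}:=u_m+y_m.$$
Then $u_{m+1}\le2u_m$, and $|f_k-f_n|_{\mathcal D}\le u_n-u_k$ for $k\le n$. For $u\in[u_m,u_{m+1})$ define
$$y(u):=y_m,\qquad A(u):=\|f_m\|^2-y_m(u-u_m).$$
If $u_\infty:=\lim u_m$ is finite, put $y=A=0$ on $[u_\infty,\infty)$. The function $A$ is Lipschitz and nonincreasing, and $A'=-y$ almost everywhere. Define
$$\varphi(u):=u^\gamma A(u),\qquad L(u):=(r-1)\varphi(u)+r^{-1-\gamma}\Big(\varphi(ru)-\gamma\int_u^{ru}\varphi(v)\frac{dv}v\Big).$$
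Monotonicity of $A$ and the equality in (2.1) give
$$(1/\gamma-1/r)\,\varphi(u)\le L(u)\le2\varphi(u).\tag{2.2}$$

**Lemma 2.1.** *For almost every $u\in[u_k,u_{k+1})$ and every decomposition $f_k=F+E$ with $F\in\mathcal A_1(\mathcal D)$,*
$$L'(u)\le u^{\gamma-1}\big((|F|_{\mathcal D}-u)\,y(ru)+\|E\|\,\|f_k\|\big).$$

*Proof.* Differentiating and using the equality in (2.1), we find
$$L'(u)=u^{\gamma-1}\big(A(u)-(r-1)u\,y(u)-u\,y(ru)\big).\tag{2.3}$$
For $n\ge k$,
$$\|f_k\|^2=\langle f_k,f_k-f_n\rangle+\langle f_k,f_n\rangle\le y_k(u_n-u_k)+|F|_{\mathcal D}\,y_n+\|E\|\,\|f_k\|.$$
Take $n$ with $ru\in[u_n,u_{n+1})$, or let $n\to\infty$ if $ru\ge u_\infty$. Subtracting $y_k(u-u_k)$ from both sides gives
$$A(u)\le(r-1)u\,y(u)+|F|_{\mathcal D}\,y(ru)+\|E\|\,\|f_k\|.$$
Substitute this into (2.3). $\square$

## 3. Specifications

In this section we prove Theorems 1.1 and 1.2. Throughout, $\delta$ is the reciprocal of a sufficiently large integer, and $\varepsilon:=\delta^{20}$.

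**3.1 Numerical sequences.** Put $\lambda:=1+\delta^2/4$ and choose $h\in[\gamma+\delta,\gamma+2\delta]$ so that $\lambda^h$ is rational. Set
$$s:=\frac{1-\lambda^{-h}}{\lambda-1},\qquad b:=h-\delta^2.$$
Taylor's formula gives $b+\delta^2/2\le s\le h$. Let $J$ be the least integer with $\lambda^J\ge e^{1/\delta}$. For $0\le j\le J$ define the rational numbers
$$t_j:=\lambda^j,\qquad a_j:=t_j^{-h},\qquad q_j:=sa_j/t_j.$$

We next define the function which will give the Gram matrix. Let $p(v):=v^{-h}(1+b-b/v)$ and
$$\sigma:=\min_{0<v\le1}\Big(v-\frac{p(v)}b\Big)=\min_{0<v\le1}v^{-h}\Big(v^{1+h}+\frac1v-1-\frac1b\Big).$$
We have
$$0\le v^{1+\gamma}-v^{1+h}\le(h-\gamma)/e,\qquad \tfrac23(h-\gamma)\le1/\gamma-1/b\le h-\gamma.$$
So the last bracket in the definition of $\sigma$ exceeds $v^{1+\gamma}+1/v-1-1/\gamma$ by an amount in $[c\delta,C\delta]$. By (2.1),
$$c\delta\le\sigma\le C\delta,$$
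and a minimum point $v_0$ tends to $1/r$ as $\delta\to0$. In particular, $p(v_0)=b(v_0-\sigma)$ and $p'(v_0)=b$. Define
$$\chi(v):=\begin{cases}b(v-\sigma)_+,&0\le v\le v_0,\\ p(v),&v_0\le v\le1,\end{cases}\qquad\psi(u):=u^{-h}\chi(1/u),\quad u\ge1.$$

**Lemma 3.1.** *The functions $\chi$ and $\psi$ are nonnegative and Lipschitz with constant $b$. The function $K(\tau):=e^{-h|\tau|/2}\chi(e^{-|\tau|})$ is positive definite on $\mathbb R$.*

*Proof.* We have $p'(v)=v^{-h-2}(b(1+h)-h(1+b)v)$. On $[v_0,1]$ this starts at $b$, decreases while it is positive, and is never below $-C\delta^2$. Hence $|\chi'|\le b$.

On $[1,1/v_0]$ we have $\psi(u)=1-b(u-1)$. On $[1/v_0,1/\sigma]$ the function $-\psi'(u)=bu^{-2-h}(1+h-h\sigma u)$ is positive and decreases from $b$. Beyond $1/\sigma$, $\psi$ vanishes. This proves the first assertion.

Put $\tau_0:=\ln(1/v_0)$. Then
$$K(\tau)=\begin{cases}(1+b)e^{h\tau/2}-be^{(1+h/2)\tau},&0\le\tau\le\tau_0,\\ be^{-(1+h/2)\tau}-b\sigma e^{-h\tau/2},&\tau_0\le\tau\le\ln(1/\sigma),\end{cases}$$
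and $K'$ is continuous at $\tau_0$. Therefore the distribution $(1+h/2)^2K-K''$ is the sum of three terms:

- the mass $2b-h$ at $0$;
- the density $(1+b)(1+h)e^{h|\tau|/2}$ on $[-\tau_0,\tau_0]$;
- a measure of total variation at most $C\sigma$.

As $\delta\to0$, its Fourier transform $((1+h/2)^2+\omega^2)\widehat K(\omega)$ converges uniformly to
$$\gamma+2(1+\gamma)^2\int_0^{\ln r}e^{\gamma\tau/2}\cos\omega\tau\,d\tau.$$
Since $(\sin x)/x\ge-1/\pi$ and $\ln r<1/4$, the integral is at least
$$-\frac14\Big(\frac1\pi+\frac{e^{0.15}-1}2\Big)>-0.1.$$
The limit thus exceeds $1.1-0.968>0.1$, and $\widehat K>0$ for small $\delta$. $\square$

**3.2 The sequence $\{x_j\}$.** Put $\theta:=\lambda^{-h}/\psi(\lambda)>0$. Then
$$1-\theta=(s-b)(\lambda-1)/\psi(\lambda)\ge\delta^4/8.$$
By Lemma 3.1 and the bound $0\le K(\tau)\le be^{-|\tau|}$, the matrix
$$\theta\big(K((i-j)\ln\lambda)\big)_{i,j=0}^J+(1-\theta)I\tag{3.1}$$
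has its spectrum in $[c\delta^4,C\delta^{-2}]$. Choose vectors $x_0,\dots,x_J$ with $\|x_j\|^2=a_j$ whose normalizations have the Gram matrix (3.1). Thus
$$\langle x_i,x_j\rangle=\theta a_j\chi(t_i/t_j)=\theta a_i\psi(t_j/t_i),\qquad i<j.\tag{3.2}$$
In particular, $\langle x_j,x_{j+1}\rangle=a_{j+1}$. Also,
$$|\langle x_i,x_j\rangle|\le q_it_j,\qquad0\le i,j\le J.\tag{3.3}$$
For $j<i$ this follows from $\chi(v)\le bv$, and for $j\ge i$ from $\|x_j\|\le\|x_i\|$ and $s>1$.

We add two initial vectors, which will allow us to attach the sequence to a given residual. Take orthonormal $e_1,e_2$ orthogonal to all $x_j$, and put
$$x_{-2}:=2e_1+4e_2,\qquad x_{-1}:=x_0+e_1,\qquad q_{-2}:=5,\qquad q_{-1}:=2,\qquad t_{-2}:=t_{-1}:=1.$$
The sequence $q_{-2},\dots,q_J$ is strictly decreasing. For $-2\le j<J$ let
$$d_j:=x_j-x_{j+1},\qquad w_j:=q_jd_j/\|d_j\|^2.$$
Then $d_j\perp x_{j+1}$, and
$$w_{-2}=\tfrac5{18}(e_1+4e_2-x_0),\qquad w_{-1}=2e_1,\qquad w_j=\frac{d_j}{t_{j+1}-t_j}\quad(j\ge0).$$

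Finally, take vectors $\zeta_0,\dots,\zeta_{J-1}$ with $\|\zeta_j\|=\varepsilon\sqrt{a_j}$, orthogonal to each other and to everything above. Put $\zeta_J:=0$ and
$$w'_j:=\frac{x_j+\zeta_j}{2t_j},\qquad0\le j\le J.$$
Let $\mathcal W$ be the set of all $w_j$ and $w'_j$. Then
$$\langle x_i,w_i\rangle=q_i\quad(i<J),\qquad|\langle x_i,w\rangle|<q_i\quad\text{for all other pairs }i,\ w\in\mathcal W.\tag{3.4}$$
Indeed, let $i,j\ge0$ and $w=w_j$. If $i<j$, use (3.2) and the Lipschitz bound for $\psi$, recalling that $b<s$. If $i>j+1$, use the bound for $\chi$. If $i=j+1$, the inner product is zero. The remaining cases follow from (3.3) and the explicit formulas above.

We also record that
$$\|w_j\|,\ \|w'_j\|\le C\delta^{-1}t_j^{-1-h/2},\qquad j\ge0.\tag{3.5}$$

**3.3 The blocks.** All the numbers $\|w\|^2$, $w\in\mathcal W$, are rational. Fix an integer $n_0\ge2$ such that all $n_0/\|w\|^2$ are integers, and let $n$ be a multiple of $n_0$.

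For $w\in\mathcal W$ put $P:=n/\|w\|^2$. In a new space of dimension $P-1$, orthogonal to everything else, take vectors $o_1,\dots,o_P$ with $\|o_k\|^2=1-1/P$ and $\langle o_k,o_l\rangle=-1/P$ for $k\ne l$. Their sum is zero. The *block* of $w$ is
$$\mathcal B(w):=\{n^{-1/2}w+o_k:\ 1\le k\le P\}.$$
It is an orthonormal system with sum $\sqrt n\,w/\|w\|^2$. Let $\mathcal E$ be the union of all blocks, and let $U$ be its span. Then
$$|w|_{\mathcal E}\le\sqrt n,\qquad d_j=q_jn^{-1/2}\sum_{g\in\mathcal B(w_j)}g.\tag{3.6}$$

By the singular values of a system $\{g_i\}$ we mean those of the operator $(c_i)\mapsto\sum c_ig_i$.

**Lemma 3.2.** *The system $\mathcal E$ is a basis of $U$ with singular values in $[c\delta^{25},C\delta^{-2}]$.*

*Proof.* Write $\hat x:=x/\|x\|$. An orthogonal change of coordinates in each block turns $\mathcal E$ into the system $\{\hat w\}_{w\in\mathcal W}$ together with an orthonormal system orthogonal to it.

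By (3.1), the singular values of $\hat x_0,\dots,\hat x_J$ lie in $[c\delta^2,C\delta^{-1}]$. For $j\ge0$,
$$\hat w_j=(1-\lambda^{-h})^{-1/2}(\hat x_j-\lambda^{-h/2}\hat x_{j+1}).$$
Since $\hat w'_J=\hat x_J$, the singular values of $\hat w_0,\dots,\hat w_{J-1},\hat w'_J$ lie in $[c\delta^4,C\delta^{-2}]$.

The remaining vectors $\hat w$ bring in the directions $e_1,e_2,\zeta_0,\dots,\zeta_{J-1}$, and adding them gives a block triangular operator. Its new diagonal block has singular values in $[c\varepsilon,C]$, and its off-diagonal block has norm at most $C\delta^{-1}$. So its norm is at most $C\delta^{-2}$, and the norm of its inverse is at most $C\delta^{-5}\varepsilon^{-1}$. $\square$

We now describe the PGA for $x_{-2}$ with regard to $\mathcal E$. For $-2\le j<J$, a *state of phase $j$* is a vector
$$x=x_j-q_jn^{-1/2}\sum_{g\in\mathcal S}g,$$
where $\mathcal S$ is a proper, possibly empty, subset of $\mathcal B(w_j)$. Its projection onto $\operatorname{span}\mathcal W$ is a convex combination of $x_j$ and $x_{j+1}$. By (3.4) and the orthonormality of the block,
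$$\langle x,g\rangle=q_jn^{-1/2}\ \text{ for }g\in\mathcal B(w_j)\setminus\mathcal S,\qquad|\langle x,g\rangle|<q_jn^{-1/2}\ \text{ for all other }g\in\mathcal E.\tag{3.7}$$
Hence the algorithm exhausts $\mathcal B(w_{-2}),\mathcal B(w_{-1}),\dots$ in turn and passes through $x_{-1},x_0,\dots,x_J$.

**3.4 Extension of a dictionary.** Put $\vartheta:=5(20+\varepsilon^2)^{-1/2}$, so that $1<\vartheta<2$. We call $R$ *$n$-flat for $\mathcal D$* if
$$\rho_{\mathcal D}(R)<\vartheta n^{-1/2}\|R\|.$$

Let $\mathcal D$ be a normalized basis of a finite-dimensional space $W$. Suppose that $R\in W$ satisfies
$$R\text{ is $n$-flat for }\mathcal D,\qquad|R|_{\mathcal D}\le9\sqrt n\,\|R\|.\tag{3.8}$$
By homogeneity we may assume that $\|R\|^2=20+\varepsilon^2$. Then $\rho_{\mathcal D}(R)<5n^{-1/2}$ and $|R|_{\mathcal D}\le45\sqrt n$.

Take a vector $\nu\perp U$ of norm $\varepsilon$. Enlarge $W$ to a space $W'$ of dimension $\dim W+\dim U$. Identify $U\oplus\mathbb R\nu$ isometrically with $\mathbb RR\oplus(W'\ominus W)$ in such a way that
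$$R=x_{-2}+\nu.$$
Since $R\notin U$, the system $\mathcal D':=\mathcal D\cup\mathcal E$ is a basis of $W'$. We have
$$\langle x,z\rangle=\langle x,R\rangle\langle R,z\rangle/\|R\|^2,\qquad x\in U\oplus\mathbb R\nu,\quad z\in W.\tag{3.9}$$
Together with (3.7) for $x=x_{-2}$, this gives
$$\rho_{\mathcal E}(z)\le\vartheta n^{-1/2}\|z\|,\qquad z\in W.\tag{3.10}$$

We first study the PGA applied to $\nu$ alone.

**Lemma 3.3.** *Let $\xi$ be a residual of a realization of the PGA for $\nu$ with regard to $\mathcal D'$. If $0\le j\le J$ and $\rho_{\mathcal D'}(\xi)\le2q_jn^{-1/2}$, then $\|\xi\|\le\delta^5\sqrt{a_j}$.*

*Proof.* For $0\le i\le J$,
$$\nu=\Big(R-\sum_{l=-2}^{i-1}d_l-2t_iw'_i\Big)+\zeta_i.$$
By (3.6), the vector in brackets has $|\cdot|_{\mathcal D'}$ at most $(49+3t_i)\sqrt n$. Given $\tau\ge1/\delta$, take the largest $i\le J$ with $t_i\le\tau/4$. Since $\zeta_J=0$, we obtain in all cases
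$$\nu=F+E,\qquad|F|_{\mathcal D'}\le\tau\sqrt n,\qquad\|E\|\le C\varepsilon\tau^{-\gamma/2}.\tag{3.11}$$

Apply Section 2 to the given realization $\{f_k\}$, where $f_0=\nu$, with $u_0:=\delta^{-3}\sqrt n$. Put
$$\Phi:=\max\{\tau^\gamma A(\tau\sqrt n):\ \delta^{-3}\le\tau\le t_J\}.$$
Let $u=\tau\sqrt n\in[u_k,u_{k+1})$ with $\tau$ in this range. Since $u_k\ge u/2$, we have $\|f_k\|^2\le C\Phi\tau^{-\gamma}$. Using (3.11) with $\delta^2\tau$ in place of $\tau$, and $|f_k-\nu|_{\mathcal D'}\le u$, we get from Lemma 2.1
$$L'(u)\le\delta^2u^\gamma y(ru)+Cn^{\gamma/2}\varepsilon\delta^{-\gamma}\sqrt\Phi\,u^{-1}.$$
This also holds for $u>u_\infty$, where $L=0$.

The range of $u$ is covered by at most $C/\delta$ intervals $[V,2V]$ with $V$ in that range. On each of them,
$$\int_V^{2V}u^\gamma y(ru)\,du\le(2V)^\gamma A(V)\le Cn^{\gamma/2}\Phi.$$
Integrating the bound for $L'$ and using (2.2), we find
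$$\Phi\le C\big(\varepsilon^2\delta^{-3\gamma}+\delta\Phi+\varepsilon\delta^{-1-\gamma}\sqrt\Phi\big).$$
Hence $\Phi\le C\varepsilon^2\delta^{-5}=C\delta^{35}$.

Now let $\xi=f_k$ and $\tau:=\delta^{11}t_j$. Since $t_J^{h-\gamma}\le C$, we have $\tau^{-\gamma}\le C\delta^{-14}a_j$. There are three cases.

1. If $\tau<\delta^{-3}$, then $\sqrt{a_j}\ge\delta^9$, and the bound $\|\xi\|\le\varepsilon$ suffices.

2. If $\tau\ge\delta^{-3}$ and $u_k\ge\tau\sqrt n$, then $\|\xi\|^2\le\Phi\tau^{-\gamma}\le C\delta^{21}a_j$.

3. If $\tau\ge\delta^{-3}$ and $u_k<\tau\sqrt n$, take $E$ from (3.11). Then $|\xi-E|_{\mathcal D'}\le2\tau\sqrt n$, so $\|\xi\|^2\le4\tau q_j+\|E\|\|\xi\|$. It follows that $\|\xi\|^2\le8\tau q_j+\|E\|^2\le C\delta^{11}a_j$.

In each case the assertion holds for small $\delta$. $\square$

Put $\Lambda:=\lfloor t_J^{2+h}/4\rfloor$ and $\Theta:=t_J^{-h/2}/5$.

**Lemma 3.4.** *Every realization of the PGA for $R$ with regard to $\mathcal D'$ has a residual which is $\Lambda n$-flat for $\mathcal D'$. The first such residual $R'$ appears after at least $n/2$ steps, and*
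$$\|R'\|\ge\Theta\|R\|,\qquad|R'|_{\mathcal D'}\le9\sqrt{\Lambda n}\,\|R'\|.$$

*Proof.* Give the elements of $\mathcal B(w_j)$ and $\mathcal B(w'_j)$ the scale $t(g):=t_j$, and give the elements of $\mathcal D$ the scale $1$. Put $Q:=2/\sigma\le C/\delta$. Since $\chi$ vanishes on $[0,\sigma]$, (3.2) and (3.9) imply:

(a) $g\perp g'$ whenever $t(g')\ge Qt(g)$;

(b) a state of phase $j$ is orthogonal to every $g$ with $t(g)\le t_j/Q$.

We show by induction on the steps that, until $\mathcal B(w_{J-1})$ is exhausted, the residual has the form $x+\xi$. Here $x$ is a state of some phase $j$, the vector $\xi$ is a residual of the PGA for $\nu$ with regard to $\mathcal D'$, and
$$\xi\in\nu+\operatorname{span}\{g\in\mathcal D':\ t(g)<t_j/Q^2\}.\tag{3.12}$$
This is true at the start. Note that (3.12) and (b) imply $x\perp\xi$.

*I. Case $t_j\le Q^2$.* Here $\xi=\nu$, which is orthogonal to $\mathcal E$. For $g\in\mathcal D$, (3.9) gives
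$$|\langle x+\nu,g\rangle|<5n^{-1/2}\,\frac{\langle x,x_{-2}\rangle+\varepsilon^2}{20+\varepsilon^2}.$$
The number $\langle x,x_{-2}\rangle$ lies in $[2,20]$ for $j=-2$, lies in $[0,2]$ for $j=-1$, and vanishes for $j\ge0$. In the last case $q_j\ge Q^{-2-2h}>\varepsilon^2$. So the right side is always at most $q_jn^{-1/2}$. By (3.7), the algorithm chooses an unused element of $\mathcal B(w_j)$, and only $x$ changes.

*II. Case $t_j>Q^2$.* By (a) and (3.12), the elements with $t(g)>t_j/Q$ are orthogonal to $\xi$. By (b), all other elements are orthogonal to $x$. Thus the next step is of one of two kinds:

- it uses an unused element of $\mathcal B(w_j)$ and changes only $x$, which requires $\rho_{\mathcal D'}(\xi)\le q_jn^{-1/2}$;
- it is a greedy step for $\xi$, of size at least $q_jn^{-1/2}$, and changes only $\xi$.

We must check that a step of the second kind preserves (3.12). At the last step of phase $j-1$ we had
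$$\rho_{\mathcal D'}(\xi)\le q_{j-1}n^{-1/2}\le2q_jn^{-1/2}.$$
If that phase falls under Case I, this follows from $\rho_{\mathcal D'}(\nu)\le\varepsilon^2n^{-1/2}$. Since $\|\xi\|$ never increases, Lemma 3.3 gives
$$\|\xi\|\le\delta^5\sqrt{a_j}\quad\text{throughout phase }j.\tag{3.13}$$
Let $t(g)\ge t_j/Q^2$. Then $t(g)>1$, so $g=n^{-1/2}w+o_k$ belongs to a block, and $\xi\perp o_k$ by (3.12). From (3.5) and (3.13),
$$\sqrt n\,|\langle\xi,g\rangle|\le C\delta^4Q^{2+h}t_j^{-1-h}\le C\delta^{2-h}q_j<q_j.$$
Such a $g$ cannot be chosen in a step of the second kind. This completes the induction.

By (3.13), phase $j$ contains only finitely many steps of the second kind. Their sizes add up to at most $\delta^{10}a_j\sqrt n/q_j\le\delta^{10}t_j\sqrt n$. So all phases are completed. By (3.6), the sizes of all steps up to that moment add up to at most
$$\Big(t_J+4+\delta^{10}\sum_{j=0}^Jt_j\Big)\sqrt n\le2t_J\sqrt n.$$
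Consequently, every residual $z$ up to that moment satisfies
$$\|z\|\ge t_J^{-h/2},\qquad|z|_{\mathcal D'}\le3t_J\sqrt n.\tag{3.14}$$

Just before the last step of phase $J-1$ we have $\rho_{\mathcal D'}(z)=q_{J-1}n^{-1/2}\le2t_J^{-1-h}n^{-1/2}$. By (3.14) this $z$ is $\Lambda n$-flat, so $R'$ exists. The two stated bounds follow from (3.14), since $\|R\|<5$ and $\sqrt\Lambda\ge t_J^{1+h/2}/3$.

Finally, in phase $-2$ we have $\rho_{\mathcal D'}(z)=5n^{-1/2}\ge\vartheta n^{-1/2}\|z\|$, so $R'$ does not occur there. This phase has $18n/25$ steps. $\square$

**3.5 Completion of the construction.** We begin with a basis $\mathcal D_0$ of a space $W_0$ and a unit vector $f=R_0$.

For Theorem 1.1, take $W_0=\mathbb R^2$, $f=(1,0)$ and
$$g_{1},g_2=\big(n_0^{-1/2},\ \pm(1-1/n_0)^{1/2}\big).$$
For Theorem 1.2, take the standard basis of $\mathbb R^{n_0}$ and $f=n_0^{-1/2}(1,\dots,1)$. In both cases (3.8) holds with $n=n_0$.

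Put $n_\ell:=\Lambda^\ell n_0$. At stage $\ell\ge1$ apply Subsection 3.4 to $W_{\ell-1}$, $\mathcal D_{\ell-1}$, $R_{\ell-1}$ and $n_{\ell-1}$. Number the new elements after the old ones and resolve ties by the smallest index. This produces $W_\ell$, $\mathcal D_\ell$ and $R_\ell:=R'$, which satisfy (3.8) with $n=n_\ell$. Let $H$ be the completion of $\bigcup W_\ell$, and let $\mathcal D:=\bigcup\mathcal D_\ell$.

*The stages form a realization with regard to $\mathcal D$.* A residual $z$ which precedes $R_\ell$ lies in $W_\ell$. It is not $n_\ell$-flat for $\mathcal D_\ell$, because each stage stops at its first flat residual and both $n_\ell$ and $\mathcal D_\ell$ increase with $\ell$. By (3.10), an element $g$ added at stage $\ell+1$ satisfies $|\langle z,g\rangle|\le\rho_{\mathcal D_\ell}(z)$. It also has a larger index than the old elements. Hence adding it changes no earlier choice.

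*The rate.* Let $R_\ell=f_{m_\ell}$. By Lemma 3.4, $m_\ell\ge\Lambda^{\ell-1}$ for $\ell\ge1$, and $\|f_m\|\ge\Theta^{\ell+1}$ for $m_\ell\le m\le m_{\ell+1}$. Therefore
$$\|f_m\|\ge\Theta^2m^{-\alpha_\delta},\qquad\alpha_\delta:=\frac{\ln(1/\Theta)}{\ln\Lambda}\le\frac h{2(2+h)}+\frac C{\ln t_J}\le\alpha_*+C\delta.\tag{3.15}$$

*The Riesz property.* Let $U_\ell$ and $v_\ell$ be the space $U$ and the vector $x_{-2}/\sqrt{20}$ of stage $\ell$. With $\eta:=\varepsilon(20+\varepsilon^2)^{-1/2}$ we have
$$v_\ell=\sqrt{1-\eta^2}\,\hat R_{\ell-1}+\eta z_\ell,$$
where $z_\ell$ is a unit vector and
$$W_\ell\ominus W_{\ell-1}=(U_\ell\ominus\mathbb Rv_\ell)\oplus\mathbb Rz_\ell.$$
Let $Z$ be the closed span of the orthonormal system $\{z_\ell\}$. Define $S$ to be the identity on $Z^\perp$, and put $Sz_\ell:=v_\ell$. Then $S$ fixes $W_0$ and maps $W_\ell\ominus W_{\ell-1}$ isometrically onto $U_\ell$. So $\mathcal D$ is the image under $S$ of an orthogonal union of $\mathcal D_0$ and systems to which Lemma 3.2 applies. This union is a Riesz basis of $H$, and it remains to estimate $S$ and $S^{-1}$.

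By (3.8), for $k<\ell$,
$$|\langle\hat R_\ell,\hat R_k\rangle|\le18\Lambda^{-(\ell-k)/2}.$$
The Gram matrix of $\{\hat R_\ell\}$ therefore has norm at most $2$, and $\|S\|\le C$.

Next, $x_{-2}=\sum_jd_j+2t_Jw'_J$, so (3.6) gives $|v_k|_{\mathcal D_k}\le Ct_J\sqrt{n_{k-1}}$. With (3.8) this yields $|z_k|_{\mathcal D_k}\le C\eta^{-1}t_J\sqrt{n_{k-1}}$. Since $R_\ell$ is $n_\ell$-flat for $\mathcal D_\ell$,
$$|\langle\hat R_\ell,z_k\rangle|\le C\eta^{-1}t_J^{-h/2}\Lambda^{-(\ell-k)/2},\qquad k\le\ell.$$
For $k>\ell$ this inner product vanishes. Summing over rows and columns, we see that the compression of $S$ to $Z$ differs from $\eta I$ by an operator of norm at most
$$C\eta^{-1}e^{-1/(2\delta)}\le\eta/2.$$
The operator $S$ is block triangular with respect to $Z^\perp\oplus Z$. Hence it is invertible, and $\|S^{-1}\|\le C/\eta\le C\delta^{-20}$.

Thus $\mathcal D$ is a Riesz basis, and Theorem 1.1 follows from (3.15) with $\delta$ small. When $\mathcal D_0$ is orthonormal, Lemma 3.2 also gives
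$$\kappa(\mathcal D)\le C\big(\delta^{-27}\delta^{-20}\big)^2\le\delta^{-100}.$$
Taking $1/\delta:=\lfloor\kappa^{1/100}\rfloor$ proves Theorem 1.2.

## 4. Proof of Theorem 1.3

Let $|f|_{\mathcal D}=1$, and use the notation of Section 2 with $u_0=1$. Write $f_k=\sum_ic_i^kg_i$ and
$$\omega_k:=u_k-|f_k|_{\mathcal D}\ge0.$$
This number measures the cancellation among the coefficients during the first $k$ steps. Lemma 2.1 with $E=0$ gives
$$L'(u)\le-\omega_k\,u^{\gamma-1}y(ru)\quad\text{for almost all }u\in[u_k,u_{k+1}).\tag{4.1}$$
So $L$ is nonincreasing, and by (2.2),
$$A(u')\le C(u/u')^\gamma A(u),\qquad u'\ge u.\tag{4.2}$$
Also, $\|f_k\|^2\le u_ky_k$. Hence $uA(u)$ is nonincreasing, which is the observation behind the estimate of [DT].

For a Riesz basis cancellation is unavoidable.

**Lemma 4.1.** *If $f_k\ne0$ and $\|f_n\|^2\le\|f_k\|^2/(4\kappa)$, then $\omega_n\ge\|f_k\|^2/y_k$.*

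*Proof.* Clearly $n>k$. Put $\Delta:=\sum_i(|c_i^k|-|c_i^n|)_+$. Then
$$u_n-u_k\ge\sum_i|c_i^k-c_i^n|\ge|f_n|_{\mathcal D}-|f_k|_{\mathcal D}+2\Delta,$$
so $2\Delta\le\omega_n$. By the Riesz inequalities,
$$\|f_k\|^2=\sum_ic_i^k\langle f_k,g_i\rangle\le\sum_i|c_i^n|\,|\langle f_k,g_i\rangle|+y_k\Delta\le\sqrt\kappa\,\|f_n\|\,\|f_k\|+y_k\omega_n/2.$$
The first term on the right is at most $\|f_k\|^2/2$. $\square$

Put $L_j:=L(2^j)$. By (4.2) there is an integer $N\ge2$ with $2^N\le C\kappa^{1/\gamma}$ such that
$$A(2^{j+N-1})\le A(2^{j+1})/(4\kappa),\qquad j\ge0.\tag{4.3}$$
We claim that
$$L_{j+1}L_{j+N+1}\le(1-c2^{-N})\,L_jL_{j+N},\qquad j\ge0.\tag{4.4}$$

This is clear if $L_{j+1}\le L_j/2$. Otherwise (2.2) gives $A(2^{j+1})\ge cA(2^j)>0$. Since $A'=-y$, there is a point $u\in[2^j,2^{j+1})$ with $y(u)\le2^{-j}A(2^j)$. Let $u\in[u_k,u_{k+1})$. Then
$$\|f_k\|^2\ge A(2^{j+1}),\qquad\|f_k\|^2/y_k\ge c2^j.$$

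Put $V:=2^{j+N}$. If $[u_n,u_{n+1})$ meets $[V,2V]$, then $u_n\ge V/2$. In that case (4.3) and Lemma 4.1 give $\omega_n\ge c2^j$. We integrate (4.1) over $[V,2V]$ and use $A(2rV)\le A(rV)/2$ and $r<2$:
$$L_{j+N}-L_{j+N+1}\ge c2^jV^{\gamma-1}\big(A(rV)-A(2rV)\big)\ge c2^{-N}V^\gamma A(2V)\ge c2^{-N}L_{j+N+1}.$$
This proves (4.4).

Iterating (4.4), we obtain
$$L_{j+N}^2\le L_jL_{j+N}\le4\exp(-cj2^{-N}).$$
Since $N2^{-N}\le1$, it follows that
$$A(u)\le Cu^{-\beta},\qquad u\ge1,\qquad\beta:=\gamma+c\kappa^{-1/\gamma},$$
where we take $c$ so small that $\beta\le2$.

Let $A_m:=\|f_m\|^2$, and suppose that $A_{m+1}>0$. Then $u_m\le CA_m^{-1/\beta}$, so $y_m\ge A_m/u_m\ge cA_m^{1+1/\beta}$. Therefore
$$A_{m+1}\le A_m\big(1-cA_m^{1+2/\beta}\big).$$
Thus $A_m^{-1-2/\beta}$ increases by at least $c$ at each step, and
$$\|f_m\|\le Cm^{-\beta/(2(2+\beta))}\le Cm^{-\alpha_*-c\kappa^{-1/\gamma}}.$$
Theorem 1.3 is proved.

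**Remark 4.1.** Let $\alpha(\kappa)$ be the supremum of those $\alpha$ for which $\|f_m\|=O(m^{-\alpha})$ for all Riesz bases with $\kappa(\mathcal D)\le\kappa$, all $f\in\mathcal A_1(\mathcal D)$ and all realizations. Theorems 1.2 and 1.3 give
$$c\kappa^{-1/\gamma}\le\alpha(\kappa)-\alpha_*\le C\kappa^{-1/100},\qquad\kappa\ge\kappa_0,$$
where $1/\gamma<0.87$. The number $1/100$ has not been optimized, and the exact power of $\kappa$ is not determined here.
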